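# How many iterations does the iteratively reweighted lasso need? Exact rates for AR(1)-ARCH(1) processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares and lasso estimators for conditionally heteroscedastic time series are often stopped after two iterations. The limits of this rule are determined for the AR(1)-ARCH(1) process with Gaussian innovations and tail index $\kappa\in(1,4)$. For known volatility parameters and no penalty, the exact rate exponent of every iterate below the oracle rate is found. Two iterations match the oracle for all non-zero autoregressive coefficients if and only if $\kappa\ge(9+\sqrt{33})/6$. Among processes with finite variance the number of necessary iterations is unbounded, and for some processes with infinite variance no fixed number suffices. Under finite variance the same exponents hold when the volatility is fitted by non-negative least squares. They also hold for the adaptive lasso with any number of candidate lags, provided it is sign consistent and its penalty on the relevant lag is $o_P(\sqrt n)$.

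## 1 Introduction

A simple way to exploit conditional heteroscedasticity is to fit the mean, estimate the volatility from the residuals and refit with inverse variance weights. Mak et al. (1997) studied such iterations for time series. Building on Wagener and Dette (2013), Ziel (2016) combined them with the adaptive lasso. His Theorem 1 gives the oracle limit law from the second iteration onwards, assuming among other things that the volatility has a finite fourth moment. We ask how far this assumption can be weakened, and how many iterations are needed beyond that point.

The number of iterations is a classical topic in regression. Carroll et al. (1988) examined its second order effect, and Chen and Shao (1993) treated weights built from within-group residuals. Robinson (1988) bounded the number of Newton type steps needed after a slowly converging start. Baby et al. (2023) analysed a regularised reweighting scheme for independent data with multiplicative noise.

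For autoregressions with heavy tailed GARCH errors, the closest results concern the first iteration. Lange (2011) and Zhang and Ling (2015) showed that least squares converges at rate $n^{1-2/\kappa}$ for a tail index $\kappa\in(2,4)$. The latter authors also showed inconsistency for $\kappa<2$. Self-weighted estimators avoid this loss, see Ling (2007), Zhu and Ling (2015) and She et al. (2025). To our knowledge, the rates of the later iterates have not been determined.

We determine them for the Gaussian AR(1)-ARCH(1) process. They are governed by residuals that are accidentally close to zero while the true volatility is large. The observation following such a residual receives far too much weight, even when the volatility parameters are known. Each iteration removes only part of the resulting loss in the rate exponent.

The main difficulty is that all iterations use the same data. An iterate could in principle land exactly where one of these weights peaks, or where their effects cancel. We exclude both by varying one selected observation per iteration. No sample splitting is used.

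Sections 2 and 3 introduce the model and the algorithm. Section 4 states the rates, and Section 5 derives the iteration counts. All proofs are in the appendix.

## 2 The time series model

We observe $Y_{-1},\dots,Y_n$ from the strictly stationary causal solution of

$$Y_t=\phi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad \sigma_t^2=\omega+\alpha\varepsilon_{t-1}^2. \tag{1}$$

The $Z_t$ are i.i.d. standard normal, $\omega>0$, $0<|\phi|<1$ and $1/\sqrt3<\alpha<\pi/2$. In this range $\sigma_t$ has a finite mean and an infinite fourth moment.

Let $A_t=\sqrt\alpha|Z_t|$, so that $EA_t^p=(2\alpha)^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$. Define $\kappa\in(1,4)$, $s\in(0,1)$ and $\nu$ by

$$EA_t^\kappa=1,\qquad |\phi|^{\kappa+s}EA_t^{-s}=1,\qquad \nu=\kappa+s. \tag{2}$$

The number $\kappa$ is the usual tail index (Kesten, 1973; Goldie, 1991). The process has finite variance exactly when $\kappa>2$, that is $\alpha<1$.

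The number $s$ exists and is unique because $G(r)=|\phi|^{\kappa+r}EA_t^{-r}$ is convex, $G(0)<1$ and $G(r)\to\infty$ as $r\uparrow1$. The exponent $\nu$ governs the moments of the weighted regressor $Y_{t-1}/\sigma_t$.

## 3 The reweighting algorithm

A coefficient $\phi+d$ gives the residuals $e_t(d)=\varepsilon_t-dY_{t-1}$. Only the ratio $\theta$ of the two volatility parameters affects the relative weights, so we put

$$w_t(d,\theta)=\frac1{1+\theta e_{t-1}(d)^2},\qquad N(d,\theta)=\sum_{t=1}^nw_tY_{t-1}\varepsilon_t,\qquad D(d,\theta)=\sum_{t=1}^nw_tY_{t-1}^2 .$$

Let $N_0$ and $D_0$ be the same sums with unit weights. The error $\delta_k=\phi^{[k]}-\phi$ of the $k$-th iterate is given by

$$\delta_1=\frac{N_0-\mu_1}{D_0},\qquad \delta_{k+1}=\frac{N(\delta_k,\theta_k)-\mu_{k+1}}{D(\delta_k,\theta_k)},\qquad \theta_k=\theta_n(\delta_k). \tag{3}$$

Here $\theta_n(d)$ is the ratio fitted to the residuals $e_t(d)$, and $\mu_k$ is a penalty term. The oracle estimator uses the true weights and has error $\delta^{\rm or}=N(0,\alpha/\omega)/D(0,\alpha/\omega)$.

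We make two assumptions.

**(a)** Either $\theta_n$ is a positive constant, for example $\alpha/\omega$, or $\kappa>2$ and $\theta_n(d)=\hat\alpha/\hat\omega$. In the second case $(\hat\omega,\hat\alpha)$ is the non-negative least squares (NNLS) fit of $e_t(d)^2$ on $(1,e_{t-1}(d)^2)$, $1\le t\le n$.

**(b)** Either all $\mu_k$ vanish, or $\kappa>2$ and the $\mu_k$ are arbitrary random variables of order $o_P(\sqrt n)$.

The NNLS fit is the volatility step of Ziel (2016). To see how his lasso is covered, let $\kappa>2$. Run the lasso on any number $p_n$ of lags, with tuning parameter $\lambda_n$ and penalty weight $v_{n,1}$ on the first lag.

Suppose iterations $1,\dots,k$ select only that lag, with the correct sign. The Karush-Kuhn-Tucker equation is then (3) with $\mu_1=\frac12\lambda_nv_{n,1}\operatorname{sign}\phi$ and $\mu_{j+1}=\hat\omega\mu_1$. As $\hat\omega=O_P(1)$, assumption (b) follows from the usual condition $\lambda_nv_{n,1}=o_P(\sqrt n)$. The initial estimator behind $v_{n,1}$ is otherwise unrestricted.

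## 4 Asymptotics of the iterates

Put $\rho=(\kappa-1)/(\kappa+1)$ and define

$$a_1=\Big(1-\frac2\kappa\Big)_+,\qquad a_{k+1}=\rho+\Big(\frac{\kappa-1+2s}{\kappa+1}+(2-\nu)_+\Big)a_k. \tag{4}$$

This sequence is strictly increasing. If $\nu\le2$, its limit is $1/\nu$ and we set $K=\infty$. If $\nu>2$, its limit is $(\kappa-1)/(2-2s)>1/2$ and we set $K=\min\{k:a_k\ge1/2\}$.

**Theorem 1.** *Consider model (1) under (a) and (b), and fix $k\ge1$.*

*(i) If $k<K$, then*
$$\frac{\log|\phi^{[k]}-\phi|}{\log n}\to-a_k\quad\text{in probability.}$$

*(ii) If $k\ge K$, then $\phi^{[k]}-\phi=O_P(n^{-1/2+\zeta})$ for every $\zeta>0$. Suppose in addition that $a_k>1/2$ and that $\theta_{k-1}$ equals, or is replaced by, a consistent estimator of $\alpha/\omega$. Then $\sqrt n(\delta_k-\delta^{\rm or})\to0$ in probability, and*
$$\sqrt n(\phi^{[k]}-\phi)\to\mathcal N\big(0,\,1/E(Y_{t-1}^2/\sigma_t^2)\big)\quad\text{in distribution.}$$

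Part (i) is a lower and an upper bound, both at a fixed parameter and with probability tending to one. For the lasso of Section 3 it shows that iteration $k<K$ cannot be $\sqrt n$-consistent if iterations $1,\dots,k$ are sign consistent.

The following heuristic explains (4). Let the current error be $d$. The event that $|Y_{t-2}|$ is of order $x$ and $e_{t-1}(d)$ is of order one has probability about $x^{-\kappa-1}|d|^{s-1}$. On this event $w_t$ is of order one, although $\sigma_t$ is of order $|d|x$. The observation therefore contributes $|d|x^2$ to $N$. The largest such $x$ in the sample satisfies $x^{\kappa+1}\approx n|d|^{s-1}$, and dividing its contribution by $D$ gives (4).

## 5 Applications to the number of iterations

**Corollary 1.** *Let the assumptions of Theorem 1 hold.*

*(i) If $\kappa\ge\kappa^*=(9+\sqrt{33})/6$, then $a_2>1/2$ for every $\phi$. If $\kappa<\kappa^*$, then $a_2<1/2$ for all $|\phi|$ close to one. If $\kappa\le(5+\sqrt{73})/6$, then $a_2<1/2$ for every $\phi$.*

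*(ii) As $\alpha\uparrow1$ and $|\phi|\uparrow1$,*
$$K=\log_3\frac1{2-\alpha-|\phi|}+O(1).$$

*(iii) If $\nu\le2$, then $\delta^{\rm or}=O_P(n^{-1/\nu+\zeta})$ for every $\zeta>0$, whereas*
$$a_k=\frac{1-(1-\rho\nu)^{k-1}}\nu<\frac1\nu .$$
*Hence every fixed iterate is slower than the oracle by a power of $n$.*

Part (i) answers the question of the introduction. In this model, with known volatility parameters, the two-iteration rule survives from tail index $4$ down to $\kappa^*\approx2.457$ and no further. The two thresholds in (i) correspond to $\alpha\approx0.857$ and $\alpha\approx0.914$.

Part (ii) concerns only weakly stationary processes, for which the oracle is asymptotically normal at rate $\sqrt n$. Part (iii) applies to every $\alpha\in(1,\pi/2)$ once $|\phi|$ is close to one. The table gives rounded values from (2) and (4).

| $\alpha$ | $\phi$ | $\kappa$ | $s$ | $a_1$ | $a_2$ | $a_3$ | $K$ |
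|---|---|---|---|---|---|---|---|
| 0.90 | 0.90 | 2.30 | 0.30 | 0.13 | 0.47 | $>0.5$ | 3 |
| 0.95 | 0.90 | 2.14 | 0.29 | 0.07 | 0.40 | $>0.5$ | 3 |
| 0.99 | 0.99 | 2.03 | 0.03 | 0.01 | 0.34 | 0.46 | 4 |

## 6 Summary and Conclusion

In the Gaussian AR(1)-ARCH(1) model, reweighting improves the rate exponent by the affine map (4) until the exponent reaches that of the oracle. Finite variance does not bound the number of iterations required. The loss comes from the least squares start, so a self-weighted start as in Ling (2007) is a natural precaution for persistent, heavy tailed data.

We have not identified limit laws for $k<K$, or for $k=K$ when $a_K=1/2$. The case $\kappa\le1$, higher orders and GARCH errors also remain open.

## 7 Appendix

### 7.1 Notation

After rescaling we may assume $\omega=\alpha$. With $S_t=(1+\varepsilon_t^2)^{1/2}$ we then have

$$\sigma_t=\sqrt\alpha S_{t-1},\qquad |\varepsilon_t|=A_tS_{t-1},\qquad S_t^2=1+A_t^2S_{t-1}^2 .$$

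Both $S_t$ and $Y_t$ have all moments of order below $\kappa$. We write $\|\cdot\|_p$ for the $\ell_p$ norm over time, and w.h.p. for "with probability tending to one".

Throughout, $\eta>0$ is sufficiently small and $\Theta=[n^{-\eta},n^\eta]$. The notation $x\preceq y$ means $x\le n^{C\eta}y$ for large $n$, and $x\approx y$ means $x\preceq y\preceq x$. This $C$, and constants $c>0$ in exponents, depend only on the model and on $k$. The symbols $\lesssim$ and $\asymp$ hide constant factors only.

Put $a_0=0$, $\xi_0=1/\kappa$ and $\Delta_0=\max(1,2/\kappa)$. For $j\ge1$ put

$$\xi_j=\frac{1+(1-s)a_j}{\kappa+1},\qquad \Delta_j=1+(2-\nu)_+a_j .$$

Then $b_j:=2\xi_j-a_j=\Delta_j-a_{j+1}$ for all $j\ge0$.

Call $j\ge1$ *slow* if $\nu\le2$ or $a_{j+1}\le1/2$. For slow $j$,

$$\kappa<3,\qquad a_j<\xi_j<1/\nu,\qquad 2a_j<\Delta_j\le2b_j. \tag{5}$$

To verify this, note that $(\kappa+1)(\xi_j-a_j)=1-\nu a_j$, and distinguish two cases.

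- If $\nu\le2$, then (4) reads $a_{j+1}=a_j+\rho(1-\nu a_j)$, so $a_j<1/\nu$. Moreover $\Delta_j-2a_j=1-\nu a_j$ and $2b_j-\Delta_j=(1-\nu a_j)(3-\kappa)/(\kappa+1)$.
- If $\nu>2$, then (4) maps $1/\nu$ to $1-1/\nu>1/2$, so again $a_j<1/\nu$. Moreover $\Delta_j=1$, and $\kappa\ge3$ would give $a_2>1/2$.

The central quantity is

$$q_t(d)=\frac{1+|Y_{t-2}|}{1+|e_{t-1}(d)|}.$$

Let $|d|\le3$ and $\theta\in\Theta$. We have $w_t\approx(1+|e_{t-1}|)^{-2}$, $Y_{t-1}=(\phi+d)Y_{t-2}+e_{t-1}$ and $\varepsilon_{t-1}=dY_{t-2}+e_{t-1}$. Therefore

$$w_t|Y_{t-1}|\sigma_t\preceq1+q_t+|d|q_t^2,\quad w_tY_{t-1}^2\preceq1+q_t^2,\quad |\partial_\theta w_t|\preceq w_t,\quad |\partial_dw_t|\preceq w_tq_t. \tag{6}$$

The definition also gives

$$|1/q_t(d)-1/q_t(d')|\le|d-d'|. \tag{7}$$

Call $t$ *resonant* for $d$ if $|d|q_t(d)>1/2$. By (7), a resonant $t$ has $|d|q_t(0)\ge1/3$. A non-resonant $t$ has $|d|q_t(0)\le1$, and $q_t(d')\asymp q_t(0)$ for all $d'$ between $0$ and $d$.

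### 7.2 Auxiliary results

**Lemma 1.** *For $0<\gamma<\nu$ we have $Eq_t(0)^\gamma<\infty$. For $0<\gamma<\kappa+1$ and $0<|d|\le3$ we have $Eq_t(d)^\gamma\le C_\gamma|d|^{s-1}$.*

*Proof.* For $0<r<s$ we have $G(r)<1$. So we can choose $r<s$ and $p\in(1,\kappa+r)$ with $|\phi|^pEA_t^{-r}<1$, and with $p$ arbitrarily close to $\nu$.

Since $S_t\ge S_{t-j}A_{t-j+1}\cdots A_t$, Minkowski's inequality applied to $Y_t=\sum_j\phi^j\varepsilon_{t-j}$ gives

$$\big(E|Y_t|^pS_t^{-r}\big)^{1/p}\le\big(ES_t^{p-r}\big)^{1/p}\sum_{j\ge0}\big(|\phi|^pEA_t^{-r}\big)^{j/p}<\infty .$$

Let $z\ge2$, $X=1+|Y_{t-2}|$, $S=S_{t-2}$, $h=X/z$ and $u=|dY_{t-2}|$. The event $q_t(d)>z$ requires $X>z$ and $|\varepsilon_{t-1}-dY_{t-2}|<h$.

Given the past, $\varepsilon_{t-1}$ is $\mathcal N(0,\alpha S^2)$. The second requirement thus has conditional probability $\lesssim(h/S)(S/u)^{1-r}$ if $h\le u/2$, and $\lesssim(h/S)^r$ otherwise. On $\{X>z\}$ both bounds are

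$$\lesssim h(h+u)^{r-1}S^{-r}\lesssim(X/z)^r(1+|d|z)^{r-1}S^{-r}.$$

Multiplying by $1\{X>z\}\le(X/z)^{p-r}$ and taking expectations gives

$$P(q_t(d)>z)\lesssim z^{-p}(1+|d|z)^{s-1}.$$

Both claims follow by integration. ∎

The next proof uses exponential tilting, a standard device for random recursions (Buraczewski et al., 2016).

**Lemma 2.** *Let $\xi>0$ and $0\le\upsilon\le\xi$. There are integers $1\le m=O(\log n)$ with the following property. For every $\iota>0$, all large $n$ and every starting state with $|Y_0|,|\varepsilon_0|\le\log n$, the event*
$$n^{\xi-\iota}\le|Y_m|\le n^{\xi+\iota},\qquad n^{\upsilon-\iota}\le S_m\le n^{\upsilon+\iota}$$
*has probability at least $n^{-\nu\xi+s\upsilon-\iota}$. If $\upsilon=\xi$, the event may also include $|Y_m|\lesssim S_m$.*

*Proof.* Put $g_1=EA_t^\kappa\log A_t>0$ and $g_2=|\phi|^\nu EA_t^{-s}\log A_t$. Then $\log|\phi|-g_2=G'(s)>0$. Set

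$$m_2=\Big\lfloor\frac{(\xi-\upsilon)\log n}{\log|\phi|-g_2}\Big\rfloor,\quad M=n^\xi|\phi|^{-m_2},\quad m_1=\Big\lfloor\frac{\log M}{g_1}\Big\rfloor,\quad m=m_1+m_2 .$$

Let $Q$ tilt each of the first $m_1$ innovations by the density $A_i^\kappa$, and each of the next $m_2$ by $|\phi|^\nu A_i^{-s}$. Put $L_i=\sum_{l\le i}\log A_l$ and $f(i)=E_QL_i$. The function $f$ rises linearly to $\log M+O(1)$ at $m_1$ and then falls linearly to $\upsilon\log n+O(1)$.

By Kolmogorov's inequality, $\max_i|L_i-f(i)|\le(\log n)^{2/3}$ with $Q$-probability tending to one. On this event

$$S_i=e^{L_i}\Big(S_0^2+\sum_{l=1}^ie^{-2L_l}\Big)^{1/2}=e^{f(i)}n^{o(1)} .$$

The function $f(i)-i\log|\phi|$ is maximal at $m_1$. Hence $|Y_m|\le|Y_0|+\sum_i|\phi|^{m-i}S_i\le n^{\xi+o(1)}$.

Under $Q$ the signs of the innovations remain fair and independent of their moduli. So, with conditional probability at least $1/2$, we have $|Y_m|\ge|\phi|^{m_2}|\varepsilon_{m_1}|=n^{\xi+o(1)}$.

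If $\upsilon=\xi$, then $m_2=0$ and $|Y_m|/S_m\le o(1)+\sum_ie^{L_i-L_m}$. This sum depends only on the moduli and is tight under $Q$, because $g_1>0$.

Altogether the required event holds on a set of $Q$-probability at least $1/3$. On that set

$$dP/dQ=M^{-\kappa}|\phi|^{-\nu m_2}(n^\upsilon/M)^sn^{o(1)}=n^{-\nu\xi+s\upsilon+o(1)}.\qquad∎$$

We apply Lemma 2 through the following *block argument*. Divide a fixed fraction of the sample into $B$ blocks of length $\lceil\log^2n\rceil$. By stationarity, w.h.p. at least half of them start with $|Y|,|\varepsilon|\le\log n$.

Suppose that in every such block some event has conditional probability at least $p_0$, where $np_0$ is a positive power of $n$. By the Chernoff bound it then occurs in at least $p_0B/4$ blocks, up to a further failure probability $e^{-p_0B/16}$. Polynomially many events can therefore be treated simultaneously.

**Lemma 3.** *Let $c_t$ be $Y_{t-1}\sigma_t$ multiplied by one of $1$, $w_t$, $\partial_\theta w_t$, $\partial_dw_t$ or $w_t(d,\theta)-w_t(0,\theta)$. Then w.h.p., for all $|d|\le3$ and $\theta\in\Theta$,*
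$$\Big|\sum_tc_tZ_t\Big|\le(1+\|c\|_2)\log n .$$

*Proof.* For fixed $(d,\theta)$ the $c_t$ are predictable. The Gaussian exponential martingale gives

$$P\Big(\Big|\sum_tc_tZ_t\Big|>x,\ \|c\|_2^2\le V\Big)\le2e^{-x^2/(2V)}.$$

W.h.p. all $|Y_t|$ and $|Z_t|$ are at most $n^2$. The $c_t$ and their Lipschitz constants are then polynomially bounded. A union bound over dyadic $V$ and a polynomially fine net of $(d,\theta)$ finishes the proof. ∎

**Lemma 4.** *Each of the following holds w.h.p.*

*(i) For fixed $a\in[0,1/\nu)$, we have $D(d,\theta)\succeq n^{1+(2-\nu)_+a}$ for all $|d|\le\min(3,n^{-a+\eta})$ and $\theta\in\Theta$.*

*(ii) $n^{\Delta_0-\eta}\le D_0\le n^{\Delta_0+\eta}$, $|N_0|\preceq n^{2/\kappa}$ and $|N_0/D_0|\le2$.*

*(iii) For all $|d|\le n^{-a_1/2}$ and all data vectors $y$ with $\|y-Y\|_2\le n^{1/\kappa-\eta}$, the NNLS ratio of (a) is smooth and satisfies*
$$\theta_n\in\Theta,\qquad|\partial_d\theta_n|\le n^\eta,\qquad|\partial_{y_t}\theta_n|\le n^{\eta-1/\kappa}.$$

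*Proof.* (i) If $\nu\ge2$ or $a=0$, use the times with $1\le|Y_{t-1}|\le2$ and $|Y_{t-2}|\le1$. They have positive frequency by ergodicity.

Otherwise apply the block argument with $\xi=a$ and $\upsilon=0$. It gives $\succeq n^{1-\nu a}$ times with $|Y_{t-1}|\approx n^a$ and $S_{t-1}\approx1$. At these times $|Y_{t-2}|\approx n^a$, so $|e_{t-1}(d)|\preceq1$ and $w_t\succeq1$.

(ii) Let $\iota$ be much smaller than $\eta$. The moments of order below $\kappa$ give, w.h.p., $\|Y\|_4,\|S\|_4\le n^{1/\kappa+\iota}$ and the upper bound for $D_0$. Lemma 3 then bounds $N_0$.

Ergodicity gives $D_0\gtrsim n$. The block argument, with $\xi=\upsilon$ just below $1/\kappa$, gives a time $t$ with

$$n^{1/\kappa-\iota}\le|\varepsilon_{t-1}|\le|\varepsilon_t|/2 .$$

Hence $D_0\ge n^{2/\kappa-\eta}$. Finally, Cauchy-Schwarz gives $|\phi+N_0/D_0|\le(1+Y_n^2/D_0)^{1/2}=1+o_P(1)$.

(iii) Here $\kappa>2$. The residual vector $e$ computed from $y$ and $d$ satisfies $\|e-\varepsilon\|_4\lesssim n^{1/\kappa-\eta}$ and $\|e-\varepsilon\|_2=o(\sqrt n)$. Also $|e_0|,|e_n|\lesssim n^{1/\kappa-\eta}$.

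Put $v=(e_t^2)_{t=1}^n$ and $v'=(e_{t-1}^2)_{t=1}^n$. Their means tend to $E\varepsilon_t^2$ and differ by $O(n^{2/\kappa-1})$. Centring changes inner products by $O(n)$, which is negligible as $\kappa<4$.

We have $\|v'\|_2^2\lesssim n^{4/\kappa+4\iota}$. The time found in (ii) shows that $\langle v,v'\rangle$ and

$$\|v'\|_2^2-\langle v,v'\rangle=\tfrac12\|v-v'\|_2^2+\tfrac12(e_0^4-e_n^4)$$

are both $\gtrsim n^{4/\kappa-4\iota}$. So the unconstrained least squares fit satisfies $\hat\alpha,1-\hat\alpha\ge n^{-9\iota}$ and $n^{-10\iota}\le\hat\omega\lesssim1$. In particular it is the NNLS fit.

By Hölder's inequality, the derivative of $\hat\alpha/\hat\omega$ with respect to $e$ in a direction $x$ is at most

$$n^{C\iota}\big(n^{-1/\kappa}\|x\|_4+n^{-1/2}\|x\|_2\big).$$

Take $x=\partial_de=-(y_{t-1})_t$, and then $x=\partial_{y_t}e$, which has two bounded non-zero entries. ∎

For constant $\theta_n$ the bounds in (iii) hold trivially for all $d$ and $y$.

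### 7.3 Proof of Theorem 1

Define

$$\mathcal U_k(\zeta)=\{d:\ n^{-a_k-\zeta}\le|d|\le\min(3,n^{-a_k+\zeta}),\ |\phi+d|\ge n^{-\zeta}\}.$$

We prove the following claim by induction on $k<K$. It contains part (i).

**($H_k$)** For every $\zeta>0$, w.h.p. $\delta_k\in\mathcal U_k(\zeta)$ and $\|q(\delta_k)\|_{\kappa+1}\le n^{\xi_k+\zeta}$.

**Step 1: the upper bound.** Lemma 4(ii) and (b) give $|\delta_1|\le3$ and $|\delta_1|\preceq n^{-a_1}$ w.h.p.

Now let $j$ be slow and assume $(H_j)$. Separating resonant from non-resonant times and using Lemma 1, we get w.h.p.

$$\|q(\delta_j)\|_2^2\lesssim\sum_t\min\big(q_t(0),|\delta_j|^{-1}\big)^2+|\delta_j|^{\kappa-1}\|q(\delta_j)\|_{\kappa+1}^{\kappa+1}\preceq n^{\Delta_j}.$$

Since $\kappa<3$, we also have $\|q(\delta_j)\|_\infty\le\|q(\delta_j)\|_4\preceq n^{\xi_j}$.

Let $h=n^{-1/2}$ if $\kappa>2$, and $h=1/n$ otherwise. Consider any $d$ with $|d-\delta_j|\le h$ and $|d|\le\min(3,n^{-a_j+\eta})$. By (5) and (7), $q_t(d)\le2q_t(\delta_j)$ for all $t$. So (5), (6) and Lemmas 3 and 4(i) give, for all $\theta\in\Theta$,

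$$D\approx n^{\Delta_j},\qquad|\partial_\theta D|\preceq n^{\Delta_j},\qquad|N|+|\partial_\theta N|\preceq n^{b_j}. \tag{8}$$

In the same way, $|\partial_dD|\preceq n^{\xi_j+\Delta_j}$ and $|\partial_dN|\preceq n^{\xi_j+b_j}$.

Put $F(d)=N(d,\theta_n(d))/D(d,\theta_n(d))$. With Lemma 4(iii) we obtain

$$|F(d)|\preceq n^{-a_{j+1}},\qquad|F'(d)|\preceq n^{\xi_j-a_{j+1}} .$$

Thus $|F'|\le n$ always. If $\kappa>2$, then $|F'|\le1$, because $a_{j+1}=1+a_j-2\xi_j\ge(\kappa-1)\xi_j$.

The penalty is present only if $\kappa>2$, and then it moves an iterate by $\preceq n^{-1/2}$. Hence $|\delta_{j+1}|\preceq n^{-a_{j+1}}$ w.h.p.

**Step 2: selecting one observation per iteration.** Fix $k<K$ and assume $(H_1),\dots,(H_{k-1})$. For $j\le k$ put $h_j=n^{-1/2}$ if $\kappa>2$, and $h_j=n^{j-k-1}$ otherwise. Let $\mathcal G_j$ be a maximal $h_j$-separated subset of $\mathcal U_j(\eta)$, so that $|\mathcal G_j|\preceq n^{-a_j}/h_j$.

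Fix $d_j\in\mathcal G_j$ for $1\le j<k$, and any $d_k$ with $|d_k|\le\min(3,n^{-a_k+\eta})$. Put $d_0=4$.

For $0\le j<k$, say that *pattern $j$* occurs at time $t$ if the following hold with $y=Y_{t-2}$ and $u=|d_jy|$.

1. $n^{\xi_j-4\eta}\le|y|\le n^{\xi_j-2\eta}$.
2. $|\varepsilon_{t-1}-d_jy|\le1$ if $j\ge1$, and $|\varepsilon_{t-1}-4y|\le|y|/2$ if $j=0$.
3. $Y_{t+1}-\phi^2Y_{t-1}\in[220u,221u]$ and $|\varepsilon_{t+2}|\le u$.
4. $Y_t-\phi Y_{t-1}\in[10u,11u]$.

Only condition 4 involves $Y_t$. We have $u\approx n^{\xi_j-a_j}\to\infty$ and $\varepsilon_{t+1}\in[209u,232u]$. Hence $\sigma_t$, $\sigma_{t+1}$ and $\sigma_{t+2}$ are all $\asymp u$. In particular, conditions 3 and 4 have conditional probability $\gtrsim1$ given the past, when 1 and 2 hold.

To produce conditions 1 and 2, use Lemma 2 with $\xi=\xi_j-3\eta$ and $\iota=\eta/2$. Take $\upsilon=\xi-a_j+2\eta$ if $a_j>0$, and $\upsilon=\xi$ otherwise. Then $u\lesssim S_{t-2}$. So condition 2 has conditional probability $\gtrsim1/S_{t-2}$ for $j\ge1$, and $\gtrsim|y|/S_{t-2}$ for $j=0$.

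The probability of the whole pattern is therefore $\gtrsim n^{-(\kappa+1)\xi+(1-s)a_j-3\eta}$ for $j\ge1$, and $\gtrsim n^{-\kappa\xi-3\eta/2}$ for $j=0$. In both cases it exceeds $n^{-1+\eta}$.

Split the sample into $k$ stretches and reserve one for each pattern. In each block of stretch $j$, test the single time $m+2$ steps after the start, with $m$ from Lemma 2. Let $t_j$ be the first success. By the block argument, w.h.p. all $t_j$ exist, simultaneously for all grid values.

On the event that they exist, let $\mathcal H$ be generated by $t_0,\dots,t_{k-1}$ and all observations other than $Y_{t_0},\dots,Y_{t_{k-1}}$. Write $u_j$ for the value of $u$ at $t_j$, and put $z_j=Y_{t_j}/u_j$. The tested windows are disjoint. So, given $\mathcal H$, the vector $z$ ranges over a unit cube determined by condition 4.

The variable $Y_{t_j}$ enters three transition densities of the process, each of which is $\asymp1/u_j$ throughout the cube. Hence **the conditional density of $z$ is bounded by a constant**.

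Next we bound the influence of $z_j$. Write $t=t_j$. Throughout the cube,

$$|Y_{t-1}|\le6|y|,\qquad|Y_t|\le50|y|,\qquad|Y_{t+1}|\lesssim|y|.$$

For $1\le i\le k$ and $l\in\{t-1,t,t+1\}$ we claim that

$$|e_l(d_i)|\gtrsim\max(|d_i|,|d_j|)\,|y|\qquad\text{unless }(i,l)=(j,t-1). \tag{9}$$

There are three cases.

- For $l=t-1$, use condition 2. If $j=0$, note that $|d_i|\le3$. If $j\ge1$ and $i\ne j$, the ratio $|d_i/d_j|$ tends to $0$ or $\infty$.
- For $l\ge t$ and $|d_i|\le|d_j|$, we have $e_t(d_i)\ge10u-6u$ and $e_{t+1}(d_i)\ge209u-50u$.
- For $l\ge t$ and $|d_i|>|d_j|$, we have $1\le i<j$ and $d_j=o(|d_i|)$. Then $Y_{t-1}\sim\phi y$ and $Y_t\sim\phi^2y$, while $\varepsilon_t$ and $\varepsilon_{t+1}$ are $o(|d_iy|)$.

Let $1\le i<k$. The variable $z_j$ enters only the summands $t,t+1,t+2$ of $N(d_i,\theta)$ and $D(d_i,\theta)$. Whenever (9) applies, the summand of $N$ is $\preceq n^{a_i}$ and that of $D$ is $\preceq n^{2a_i}$. The same bounds hold for their derivatives in $\theta$ and in $z_j$. For the latter, observe that a residual moves at speed $\lesssim u$, which by (9) is at most of the order of its size. By (5), these bounds are at most $n^{b_i-c}$ and $n^{\Delta_i-c}$.

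The exception is summand $t$ when $i=j$. There $w_t\approx1$ and $|Y_{t-1}|\approx|y|$, because $|\phi+d_j|\ge n^{-\eta}$. This summand of $N$ and its $z_j$-derivative have modulus $\approx|y|u\approx n^{b_j}$. The corresponding summand of $D$ does not depend on $z$.

**Step 3: a small ball estimate.** Put $\Phi_0=N_0/D_0$ and $\Phi_i=F(d_i)$ for $1\le i<k$. With the $d_i$ fixed, these are functions of $z$.

Let $\mathcal E=\mathcal E(d_1,\dots,d_k)$ be the event that the $t_j$ exist, the conclusions of Lemma 4(ii) and (iii) hold, (8) holds at each $d_j$ with $1\le j<k$, and

$$|\Phi_j-d_{j+1}|\preceq h_{j+1}\qquad(0\le j<k). \tag{10}$$

The implied constants are fixed by the following fact. By Steps 1 and 2 there is an event $\Omega_n$, independent of the choice of $d_k$, with $P(\Omega_n)\to1$ and

$$\Omega_n\cap\{|\delta_k-d_k|\le h_k\}\subset\bigcup_{d_1\in\mathcal G_1,\dots,d_{k-1}\in\mathcal G_{k-1}}\mathcal E(d_1,\dots,d_k).$$

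Indeed, choose each $d_j$ within $h_j$ of $\delta_j$. The bounds on $F'$ and on the penalty then give (10).

We now show that

$$P(\mathcal E\mid\mathcal H)\preceq\prod_{j=1}^kn^{a_j}h_j. \tag{11}$$

We may assume that some point of the cube belongs to $\mathcal E$. The bounds at that point extend to the whole cube:

- Step 2 shows that (8) persists, with larger constants.
- Moving $z$ changes the data by $\lesssim n^{1/\kappa-2\eta}$, so the bounds of Lemma 4(iii) apply throughout.
- Moving $z$ changes $N_0$ and $D_0$ by $\lesssim n^{2/\kappa-4\eta}=o(D_0)$. So $D_0\approx n^{\Delta_0}$ and $|\Phi_0|\le3$ throughout.

Consider the matrix $J_{ij}=n^{a_{i+1}}\partial\Phi_i/\partial z_j$, $0\le i,j<k$. With $t=t_j$, row zero is

$$J_{0j}=n^{a_1}u_j\,\frac{Y_{t-1}+Y_{t+1}-2(\phi+\Phi_0)Y_t}{D_0}.$$

For $j=0$ the numerator of the fraction is at least $(874-6-400)|y|$, so $J_{00}\succeq1$. For $j\ge1$ we get $|J_{0j}|\preceq n^{b_j-2/\kappa}\le n^{-c}$, by (5).

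In a row $i\ge1$, the exceptional summand contributes a term of modulus $\approx n^{a_{i+1}+b_i-\Delta_i}=1$ to $J_{ii}$. All other summands of $N$ and $D$ contribute at most $n^{-c}$. The dependence through $\theta_n$ contributes $\preceq u_jn^{-1/\kappa}$, which is at most $n^{-c}$ for $j\ge1$ and $\preceq1$ for $j=0$.

Thus, throughout the cube,

$$|J_{jj}|\succeq1,\qquad|J_{ij}|\le n^{-c}\quad(j\ge1,\ i\ne j),\qquad|J_{i0}|\preceq1\quad(i\ge1).$$

Multiply row zero by $n^{c/2}$ and column zero by $n^{-c/2}$. This conjugation preserves the diagonal and makes every other entry at most $n^{-c/3}$. Hence $|\det J|\succeq1$.

By continuity each diagonal entry has constant sign on the cube. So the average of the conjugated matrix along any segment is strictly diagonally dominant, and hence invertible. It follows that $z\mapsto(\Phi_0,\dots,\Phi_{k-1})$ is injective.

By the change of variables formula, the set of $z$ satisfying (10) has volume $\preceq\prod_jn^{a_j}h_j$. As the conditional density is bounded, (11) follows.

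**Step 4: completing the induction.** Summing (11) over the grids gives, uniformly in $d_k$,

$$P(\Omega_n,\ |\delta_k-d_k|\le h_k)\preceq n^{a_k}h_k .$$

Fix a small $\zeta>0$ and take $\eta$ much smaller. Covering an interval by intervals of radius $h_k$ gives

$$P(\Omega_n,\ |\delta_k|<n^{-a_k-\zeta})\preceq n^{-\zeta}+n^{a_k}h_k\to0 .$$

Here we used that $a_k<1/2$ if $\kappa>2$, and $a_k<1$ otherwise.

If $a_k=0$, the same covering excludes $|\phi+\delta_k|<n^{-\zeta}$. If $a_k>0$, the upper bound of Step 1 excludes it. Together with Step 1 this proves the first half of $(H_k)$, for every $\zeta$.

For the second half let $d_k\in\mathcal G_k$. Let $\mathcal B$ be the event $\|q(d_k)\|_{\kappa+1}>n^{\xi_k+\zeta}$, and let $\mathcal B'$ be the same event with half the threshold.

Choose $\gamma<\kappa+1$ with $\gamma(\xi_k+\zeta)\ge(\kappa+1)\xi_k+\zeta$. Since $\|q\|_{\kappa+1}\le\|q\|_\gamma$, Lemma 1 and Markov's inequality give $P(\mathcal B')\preceq n^{-\zeta}$.

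The vector $z$ affects only the entries $t_j+1$ and $t_j+2$ of $q(d_k)$. By (9) they are $\lesssim1/|d_j|\preceq n^{a_{k-1}}$, and $a_{k-1}<\xi_k$. So if $\mathcal B$ holds at one point of the cube, then $\mathcal B'$ holds on the whole cube. With (11) this yields

$$P(\mathcal E\cap\mathcal B)\preceq P(\mathcal B')\prod_{j=1}^kn^{a_j}h_j .$$

Summing over all $k$ grids gives a total of $\preceq n^{-\zeta}\to0$.

Hence w.h.p. some $d_k$ within $h_k$ of $\delta_k$ satisfies $\|q(d_k)\|_{\kappa+1}\le n^{\xi_k+\zeta}$. We have $\xi_k<1/2$ if $\kappa>2$, and $\xi_k<1$ otherwise. So (7) gives $q_t(\delta_k)\le2q_t(d_k)$ for all $t$. As $\zeta$ is arbitrary, $(H_k)$ and part (i) are proved.

**Step 5: part (ii).** Now $\nu>2$, and $K\ge2$ because $\kappa<4$. If $k=K$ and $a_K=1/2$, Step 1 gives the claim. We treat the remaining $k\ge K$ by induction and write $\delta=\delta_{k-1}$.

We first show that w.h.p.

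$$|\delta|\le n^{-c},\qquad\sum_{t\text{ resonant}}\delta^2q_t(\delta)^4\le n^{1-c},\qquad\sum_{t\text{ resonant}}q_t(\delta)^2\le n^{1-c}. \tag{12}$$

Suppose $k=K$ and $\kappa<3$. Then $a_{K-1}>0$, since otherwise $a_K=\rho<1/2$. By $(H_{K-1})$ the first sum is $\preceq n^{2-2a_K}$. The second is

$$\lesssim|\delta|^{\kappa-1}\|q(\delta)\|_{\kappa+1}^{\kappa+1}\preceq n^{1-(\nu-2)a_{K-1}}.$$

This gives (12).

In the other cases $|\delta|\le n^{-1/\nu-c}$ w.h.p. For $k=K$ and $\kappa\ge3$ this holds because $K=2$ and $a_1\ge1/\kappa$. For $k>K$ it follows from the induction hypothesis. Lemma 1 then gives $|\delta|\max_tq_t(0)\to0$ in probability. So w.h.p. no time is resonant, and (12) holds again.

Put $\psi_t=(1+q_t(0))\min(1,|\delta|q_t(0))$ and $R_t=|w_t(\delta,\theta)-w_t(0,\theta)|$. Use (6) with the mean value theorem at non-resonant times, and bound the two weights separately at resonant times. This gives

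$$R_t|Y_{t-1}|\sigma_t\preceq\psi_t+|\delta|q_t(\delta)^2\,1\{t\text{ resonant}\},$$

$$R_tY_{t-1}^2\preceq(1+q_t(0))\psi_t+q_t(\delta)^2\,1\{t\text{ resonant}\}.$$

For $0<g<\min(1,\nu-2)$, Lemma 1 shows

$$\sum_t\psi_t^2\le\sum_t(1+q_t(0))\psi_t\le|\delta|^g\sum_t(1+q_t(0))^{2+g}=O_P(n|\delta|^g).$$

With (12) and Lemma 3 we obtain, uniformly in $\theta\in\Theta$,

$$N(\delta,\theta)-N(0,\theta)=o_P(\sqrt n),\qquad D(\delta,\theta)-D(0,\theta)=o_P(n).$$

Lemmas 1, 3 and 4 also give $|N(0,\theta)|\preceq\sqrt n$ and $D(\delta,\theta)\succeq n$. Hence $|\delta_k|\preceq n^{-1/2}$ w.h.p., which is the first claim.

Finally let $\hat\theta\to1$ in probability, where $1$ is the true ratio after rescaling. Then $D(0,\hat\theta)/D(0,1)\to1$. By Cauchy-Schwarz, w.h.p.

$$|N(0,\hat\theta)-N(0,1)|^2\le|\hat\theta-1|\int_{1/2}^2|\partial_\theta N(0,\theta)|^2\,d\theta .$$

The integral has expectation $O(n)$ by Lemma 1, so the left side is $o_P(n)$. Thus $\sqrt n(\delta_k-\delta^{\rm or})\to0$ in probability.

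Lemma 1 also gives $E(Y_{t-1}^2/\sigma_t^2)<\infty$. The ergodic theorem and the central limit theorem for stationary martingale differences now give the normal limit. ∎

### 7.4 Proof of Corollary 1

(i) For $\kappa\le2$ we have $a_2=\rho\le1/3$. For $\kappa>2$, by (4), the sign of $a_2-1/2$ is that of

$$3\kappa^2-9\kappa+4+4s(\kappa-2).$$

The two thresholds are the larger roots of this expression at $s=0$ and at $s=1$. It remains to note that $0<s<1$ and that $s\to0$ as $|\phi|\to1$. The latter holds because $EA_t^{-r}>1$ for each $r\in(0,1)$, by Jensen's inequality and $E\log A_t<0$.

(ii) In this limit $\kappa-2\asymp1-\alpha$ and $s\to0$. From (2),

$$\nu\log(1/|\phi|)=\log EA_t^{-s}\sim-sE\log|Z_t| .$$

So $s\asymp1-|\phi|$ and $\nu-2\asymp2-\alpha-|\phi|$.

The slope in (4) is $\beta=1/3+O(\nu-2)$, and the limit $a_\infty$ satisfies $a_\infty-1/2=(\nu-2)/(2-2s)$. Since $a_\infty-a_k=\beta^{k-1}(a_\infty-a_1)$ and $a_\infty-a_1\to1/2$, we get $K=\log_3(1/(\nu-2))+O(1)$.

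(iii) The formula for $a_k$ solves $a_{k+1}=a_k+\rho(1-\nu a_k)$ with $a_1=0$. Lemma 3 gives $|N(0,1)|\lesssim(1+D(0,1)^{1/2})\log n$ w.h.p. Lemma 4(i), with $a$ close to $1/\nu$, gives $D(0,1)\ge n^{2/\nu-\zeta}$ w.h.p. The bound on $\delta^{\rm or}$ follows. ∎
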